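# A Square-Root Barrier for Distributed Decision Problems with Finite Data and Noisy Communications

Claude

*Autonomous unpublished manuscript*

*Abstract*—Agents with a common prior, a common cost and perfect memory exchange optimal tentative decisions, as in the scheme of Tsitsiklis and Athans. We study the case where each agent has one finite-valued observation, the prior has full support, and the links add Gaussian noise with a nonsingular joint covariance. Suppose that some level set of the centralized decision is not a Cartesian product. With finitely many decisions, the centralized cost is then not attained in the limit. With a strongly convex cost, the excess cost after $n$ stages is at least of order $(n\log n)^{-1/2}$ for infinitely many $n$. The exponent $1/2$ is sharp on every strongly connected network when the agents estimate a monotone function of a sum of local scores. In that class, the error decays faster than every power of $n$ exactly when all level sets are products. For threshold events on a complete network, we remove the logarithmic factors.

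## I. INTRODUCTION

Suppose that two agents each hold an independent fair bit and wish to estimate the sum. At every stage, each sends the other his conditional expectation of it. Over a perfect channel, one exchange settles the matter. Over a Gaussian channel, the agents could make the error exponentially small by repeating their bits. We shall see that if they keep sending conditional expectations, the mean square error is not $O(n^{-1/2-\epsilon})$ for any $\epsilon>0$, however weak the noise. Yet if one bit is given weight $1.01$ instead of $1$, the error decays faster than every power of $n$.

The study of such exchanges goes back to Aumann [3], Geanakoplos and Polemarchakis [12], and Borkar and Varaiya [6]. Tsitsiklis and Athans [19] extended it from estimates to general decisions. They proved that on a finite probability space the noiseless process stops after finitely many stages [19, Theorem 3]. They also proved that, for estimation with perfect memory, convergence and agreement survive additive channel noise [19, Theorem 7]. We ask how far this robustness can be strengthened.

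The answer depends on whether the level sets of the centralized decision are product sets. If one of them is not, there are data for which every agent finds the same wrong decision compatible with his own observation. In the example, both bits may be $1$ while each agent believes that the sum is $1$. We call this a false consensus. We show in Section III that whenever the agents can settle quickly on correct decisions, they can also settle on a false consensus. Sections IV and V give matching upper bounds.

Several earlier results are close to ours. Aaronson [1] bounded the communication needed for approximate agreement when the precision of the messages can be chosen to suit the tolerance. Kong and Schoenebeck [15] related approximate agreement to accuracy. Deshpande, Mossel and Sohn [10] proved convergence to the centralized posterior when agents exchange posterior samples. Pawlowitsch, Schrott and Toneian [17] recently bounded the limiting disagreement in noisy dialogues.

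The observation that noise slows learning, because confident agents barely respond to their own information, is due to Vives [20]; see also [2], [8]. He obtained a mean square error of order $n^{-1/3}$ for a continuum of agents and a Gaussian state. Self-sustaining wrong agreement appears in informational cascades [5] and in rational groupthink [13]; in the latter, fresh observations keep the rate exponential. Rubinstein [18] showed how much can depend on a sender's uncertainty about what was received. We know of no earlier rate, upper or lower, for the noisy scheme of [19] with finite data.

Our lower bounds adapt the cut-and-paste argument of communication complexity [21], [4]. Here there is no common transcript to cut. We replace it by a change of measure governed by a sum of squares, in the spirit of Kakutani's theorem [14].

Some limitations should be kept in mind. The lower bounds with exponent $1/2$ hold on average over time scales, and hence for infinitely many $n$. The bounds that we prove for every $n$ are weaker. Also, our noise model includes that of [19], with Gaussian noise, for two agents and for directed rings. When a message has several recipients, we require that they do not all receive exactly the same noise.

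### Motivation

A tentative decision is an attractive message because it requires no code design and can be acted upon at any time. It is therefore useful to know its price. With finite data, relaying each observation by repetition gives an exponentially small error on any strongly connected network. Our results show that tentative decisions can be far slower. This already happens when identical sensors test a binary hypothesis.

## II. MODEL FORMULATION

There are $N\ge2$ agents. At time zero, agent $i$ observes $y^i$, which takes values in a set $Y^i$. Let $y=(y^1,\dots,y^N)$ and $Y=\prod_iY^i$. We write $P_\eta$ for probability conditioned on $y=\eta$.

*Assumption 1:* The set $Y$ is finite and $p_0=\min_{\eta\in Y}P(y=\eta)>0$.

A decision $v\in U$ has cost $c(y,v)$. A cost that depends on further unobserved variables is reduced to this form by conditioning on $y$.

*Assumption 2:* One of the following holds.

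2.1: $U$ is a finite subset of $R^d$, and each $c(\eta,\cdot)$ has a unique minimizer.

2.2: $U=R^d$ and, for some $\alpha>0$, each function $v\mapsto c(\eta,v)-\alpha|v|^2$ is finite and convex.

The second alternative is the form that the convexity assumption of [19] takes for finite data. Let $f(\eta)$ minimize $c(\eta,\cdot)$. The *centralized decision* is $x=f(y)$, and $Z=f(Y)$ is its range.

The agents are joined by a fixed set of directed links $(j,i)$, $j\ne i$. At time $n=0,1,\dots$, agent $j$ transmits a tentative decision $u_n^j$, and link $(j,i)$ delivers

$$m_n^{ji}=u_n^j+q_n^{ji}$$

to agent $i$. Let $q_n$ collect the noises on all links.

*Assumption 3:* The vectors $q_n$ are independent of each other and of $y$. They are Gaussian, with zero mean and a common nonsingular covariance $\Sigma$.

Independent link noises satisfy this assumption. So does a noise shared by all recipients of a message, provided that each recipient also has an independent noise of arbitrarily small positive variance.

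Let $\mathcal F_n^i$ be generated by $y^i$ and the messages $m_t^{ji}$, $t<n$, delivered to agent $i$. Except in Theorem 1 and Lemma 1, the decision $u_n^i$ minimizes $E[c(y,v)|\mathcal F_n^i]$, with ties broken by a fixed rule. Performance is measured by the total excess cost

$$V_n=\sum_{i=1}^N E\big[c(y,u_n^i)-c(y,x)\big].$$

Since the agents forget nothing, $V_n$ is nonincreasing.

The *splice* of $\eta(1),\dots,\eta(N)\in Y$ is the point whose $i$th coordinate is that of $\eta(i)$, for each $i$. A subset of $Y$ is a Cartesian product if and only if it is closed under splicing. We call $f$ *rectangular* if every level set $f^{-1}(z)$ is a Cartesian product.

Two special cases will be of interest.

*1) Monotone Estimation Problems:* Here $U=R$, $c(y,v)=(x-v)^2$, and

$$x=F(s),\qquad s=\sum_{i=1}^N a^i(y^i),$$

where the $a^i$ are real functions and $F$ is nondecreasing. Thus $u_n^i=E[x|\mathcal F_n^i]$, and $V_n$ is the total mean square error. Such functions are known to be aggregated correctly by noiseless markets [11], [16].

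*2) Threshold Events:* These are the monotone estimation problems in which $x$ is the indicator of an event $\{s\ge\tau\}$. Conjunctions and weighted majorities are examples. The agents exchange posterior probabilities, as in [3], [12].

Assumptions 1 and 3 are in force throughout. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the problem, the network and $\Sigma$, but not on time.

## III. LOWER BOUNDS ON CONVERGENCE

The results of this section hold on any network. Proofs for this and the following sections are collected in the Appendix. The first result does not require the decisions to be optimal.

*Theorem 1:* Let each $u_n^i$ be an arbitrary $R^d$-valued Borel function of $y^i$ and of the messages delivered to agent $i$ before time $n$. For $z\in R^d$, let

$$T_z=\Big\{\eta\in Y:\ P_\eta\Big(\sum_{n}\sum_i|u_n^i-z|^2<\infty\Big)>0\Big\}.$$

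a) The set $T_z$ is a Cartesian product, possibly empty.

b) Suppose that $u_n^i\to x$ in probability for every $i$, and that $f^{-1}(z)$ is not a product. Then there is an $\eta\in f^{-1}(z)$ such that $\sum_n\sum_i|u_n^i-z|^2=\infty$, $P_\eta$-almost surely.

Part b) shows that slow convergence is not confined to rare sample paths. For some data, the agents must keep deviating from the correct decision with infinite total energy. When $U$ is finite, such deviations cannot become small, which leads to the next result.

*Theorem 2:* Under Assumption 2.1 (finite $U$), if $f$ is not rectangular, then $\lim_nV_n>0$.

For example, let two agents hold independent bits, each equal to $1$ with probability $2/3$. They must decide whether both bits are $1$, and an error has unit cost. Their first decisions equal their bits, so one noiseless exchange yields the centralized decision. With Gaussian noise of any positive variance, their total error probability stays bounded away from zero.

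With convex costs, small deviations are possible. However, an optimal agent deviates by $\epsilon$ from his most likely value of $x$ only if he assigns probability of order at least $\epsilon$ to a gross error. Such a deviation carries energy $\epsilon^2$, but it is accompanied by an expected cost of order $\epsilon$. This is the source of the exponent $1/2$.

*Theorem 3:* Under Assumption 2.2 (convex costs), if $f$ is not rectangular, then for all sufficiently large $n$,

$$\sum_{t=1}^n\frac{V_t}{\sqrt t}\ \ge\ \kappa\sqrt{\log n}.$$

In particular, $\limsup_n\sqrt{n\log n}\;V_n>0$.

### The Role of Private Noise

It matters that a sender does not know what was received. Return to the sum of two independent bits, with independent link noises, and suppose that both agents see both noisy messages. The bits remain independent given the message history. Each agent's estimate is therefore his own bit plus a term known to the other agent, who can subtract it. The exchange reduces to repetition of the bits, and the error decays exponentially.

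## IV. THE MONOTONE ESTIMATION MODEL

For monotone estimation problems, the obstruction of Section III is the only cause of polynomial rates, and Theorem 3 has the right exponent.

*Theorem 4:* For a monotone estimation problem on a strongly connected network, the following hold for all $n\ge2$.

a) $V_n\le C\sqrt{(\log n)/n}$.

b) If $f$ is rectangular, then $V_n\le Ce^{-\kappa\sqrt n}$.

c) If $f$ is not rectangular, then $V_n\ge e^{-C(\log n)^3}$.

We do not claim that the bound in b) is sharp. Theorems 3 and 4 together give the following dichotomy.

*Corollary 1:* For a monotone estimation problem on a strongly connected network,

$$\limsup_{n\to\infty}\frac{\log V_n}{\log n}=\begin{cases}-\infty,&\text{if $f$ is rectangular,}\\ -1/2,&\text{otherwise.}\end{cases}$$

Thus, for a given $f$, the exponent does not depend on the network, the prior or the noise level.

As an application, suppose that the observations are conditionally independent given a binary hypothesis, with positive likelihoods. Let the agents exchange their posterior probabilities of the hypothesis. The centralized posterior $x$ is an increasing function of the sum of the local log-likelihood ratios, so the problem is monotone. For generic likelihoods, $f$ is one-to-one and hence rectangular.

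Suppose instead that two of the agents have identical informative sensors. Choose readings $\beta,\beta'$ with different likelihood ratios, and fix all other observations. The pairs $(\beta,\beta')$ and $(\beta',\beta)$ give the same posterior, while $(\beta,\beta)$ gives a different one. The exponent is then exactly $-1/2$. An arbitrarily small perturbation of the sensors can therefore move the problem from one case of Corollary 1 to the other.

## V. THE POSTERIOR PROBABILITY OF A THRESHOLD EVENT

Theorems 3 and 4 a) differ by a logarithmic factor. For threshold events we can remove the logarithm from the upper bound on every strongly connected network, and from the lower bound on complete networks.

Two disjoint product sets must be disjoint in some coordinate. Hence an indicator function is rectangular only if it is determined by the observation of a single agent.

*Theorem 5:* Let $x$ be the indicator of a threshold event.

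a) On every strongly connected network, $V_n\le C/\sqrt n$ for all $n\ge1$.

b) Suppose that every ordered pair of agents is linked and that no single observation determines $x$. Then, for all sufficiently large $n$,

$$\sum_{t=1}^n\frac{V_t}{\sqrt t}\ge\kappa\log n\qquad\text{and}\qquad V_n\ge n^{-C}.$$

Consequently, $0<\limsup_n\sqrt n\,V_n<\infty$.

In the setting of b), the two parts imply that $V_n$ lies between two positive multiples of $n^{-1/2}$ on a set of times of positive lower logarithmic density. This applies, for instance, to two agents who exchange their probabilities that both of their bits are $1$.

## VI. CONCLUSIONS

With finite data and a prior of full support, private Gaussian channel noise changes the performance of tentative decisions sharply. If the centralized decision has a level set that is not a product, a finite decision set leads to a permanent loss. A strongly convex cost then allows no polynomial rate with an exponent better than $1/2$. For monotone estimation problems on strongly connected networks this exponent is attained, while the rectangular problems converge faster than every power.

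We have not determined whether $\liminf_n\sqrt n\,V_n>0$ in the nonrectangular case, or whether rectangular monotone problems always converge exponentially. The case in which several recipients share exactly the same noise also remains open.

## APPENDIX

Let $R_n^i(z)=\sum_{t=0}^n|u_t^i-z|^2$. When $Z$ has at least two points, let $\delta$ be the smallest distance between two of them. If $Z$ is a single point, Theorems 2–5 are trivial or vacuous.

We use the following case of the reverse Hölder inequality of Chen, Dafnis and Paouris [9, Theorem 1]. Let $(X^1,\dots,X^N)$ be a centered Gaussian vector, divided into blocks, with covariance $T$. Suppose that $T\ge\rho\,\mathrm{diag}(T_{11},\dots,T_{NN})$ for some $\rho\in(0,1]$. Then, for Borel sets $B^i$,

$$P(X^i\in B^i,\ \forall i)\ge\prod_iP(X^i\in B^i)^{1/\rho}.\tag{1}$$

We apply this with $X^i$ equal to the noises received by agent $i$ during finitely many stages. The ratio of the smallest to the largest eigenvalue of $\Sigma$ is then an admissible $\rho$, whatever the number of stages. If different agents receive independent noises, (1) is simply independence, with $\rho=1$.

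*Lemma 1:* Let the decision rules be as in Theorem 1. Fix $z$, $n$ and $L\ge0$. For each $i$, let $A^i$ be a Borel condition on $(u_0^i,\dots,u_n^i)$ that implies $R_n^i(z)\le L$, and let $A=\bigcap_iA^i$. If $\eta$ is the splice of $\eta(1),\dots,\eta(N)$, then

$$P_\eta(A)\ge e^{-CL}\prod_{i=1}^NP_{\eta(i)}(A)^{4/\rho},$$

where $C$ depends only on the network and on $\Sigma$.

*Proof:* We work on the space of message sequences $(m_0,\dots,m_{n-1})$. Let $W$ be the law that results when every agent transmits the constant $z$, and let $\bar m_t$ be $m_t$ with $z$ subtracted on each link.

Fix $\zeta\in Y$. With the data set equal to $\zeta$, the decision rules make every $u_t^i$ a function of the earlier messages. The conditions $A^i$ and $A$ then define sets of message sequences, denoted by $A^i(\zeta^i)$ and $A(\zeta)$. The set $A^i(\zeta^i)$ involves only the messages delivered to agent $i$.

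Let $d_t$ be the vector whose block on link $(j,i)$ is $u_t^j-z$. The density of $P_\zeta$ with respect to $W$ is $\ell=e^{M-S/2}$, where

$$M=\sum_{t<n}d_t^T\Sigma^{-1}\bar m_t,\qquad S=\sum_{t<n}d_t^T\Sigma^{-1}d_t.$$

The functions $\ell^2e^{-S}$ and $\ell^{-1}e^{-S}$ are the densities obtained by replacing $d_t$ by $2d_t$ and by $-d_t$, respectively. Each therefore has $W$-integral one. On $A(\zeta)$ we have $S\le CL$. Hence the integrals of $\ell^2$ and of $\ell^{-1}$ over $A(\zeta)$ are at most $e^{CL}$. The Cauchy–Schwarz inequality gives

$$P_\zeta(A)^2\le e^{CL}\,W(A(\zeta)),\qquad W(A(\zeta))^2\le e^{CL}\,P_\zeta(A).\tag{2}$$

Since $\eta$ and $\eta(i)$ have the same $i$th coordinate, $A^i(\eta^i)$ contains $A(\eta(i))$. By (1),

$$W(A(\eta))\ge\prod_iW(A^i(\eta^i))^{1/\rho}\ge\prod_iW(A(\eta(i)))^{1/\rho}.$$

Apply the second inequality of (2) to $\eta$, and the first to each $\eta(i)$. □

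*Proof of Theorem 1:* Let $\eta(1),\dots,\eta(N)\in T_z$, with splice $\eta$. Choose $L$ so that the event $\{\max_jR_\infty^j(z)\le L\}$ has positive probability under each $P_{\eta(i)}$. Apply Lemma 1 with $A^j=\{R_n^j(z)\le L\}$ and let $n\to\infty$. The events decrease and the constants do not depend on $n$, so $\eta\in T_z$. This proves a).

Under the hypotheses of b), we have $T_z\subset f^{-1}(z)$. Indeed, a sequence that converges in probability to $f(\eta)$ cannot converge to a different point with positive probability. By a), the inclusion is strict. □

*Proof of Theorem 2:* Suppose that $V_n\to0$. Since the centralized minimizer is unique, $P(u_n^i\ne x)\to0$ for each $i$. Thus $x$ is measurable, up to null sets, with respect to the $\sigma$-field generated by $\bigcup_n\mathcal F_n^i$. By martingale convergence, $P(x=z|\mathcal F_n^i)\to1$ almost surely on $\{x=z\}$.

The decision $z$ is strictly better than every other decision at each point of $f^{-1}(z)$, and $Y$ and $U$ are finite. It is therefore the unique optimal tentative decision once $P(x=z|\mathcal F_n^i)$ is close enough to one. Hence, almost surely, $u_n^i=x$ for all $i$ and all large $n$. This contradicts Theorem 1 b). □

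From now on Assumption 2.2 holds. It implies

$$V_n\ge\alpha\sum_iE|u_n^i-x|^2.\tag{3}$$

Let $\hat z_n^i$ be a point of $Z$ nearest to $u_n^i$, chosen by a fixed rule. If $\hat z_n^i\ne x$, then $|u_n^i-x|\ge\delta/2$. Therefore

$$P(\hat z_n^i\ne x)\le CV_n.\tag{4}$$

*Lemma 2:* The variables $|u_t^i-x|$ are bounded by a constant, and for all $n$ and $\lambda>0$,

$$P\Big(\max_i\sup_{t\ge n}|u_t^i-x|>\lambda\Big)\le CV_n/\lambda.$$

*Proof:* Let $\pi$ be the conditional law of $y$ given $\mathcal F_t^i$, let $u=u_t^i$, and let $z\in Z$. Strong convexity and the optimality of $u$ give

$$\alpha|u-z|^2\le\sum_\eta\pi(\eta)\,[c(\eta,z)-c(\eta,u)].$$

The terms with $f(\eta)=z$ are nonpositive. Each remaining term is at most $C\pi(\eta)|u-z|$, as is seen by taking a subgradient of $c(\eta,\cdot)$ at $z$. Hence, for a constant $C_1$,

$$|u_t^i-z|\le C_1P(x\ne z|\mathcal F_t^i),\qquad\forall z\in Z.$$

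In particular, $|u_t^i-x|\le C_1$, so we may assume that $\lambda\le C_1$.

Let $B=\{\hat z_n^i\ne x\}$. Outside $B$ we have $|u_t^i-x|\le C_1P(B|\mathcal F_t^i)$ for all $t\ge n$. By Doob's maximal inequality,

$$P\Big(\sup_{t\ge n}|u_t^i-x|>\lambda\Big)\le P(B)+C_1P(B)/\lambda\le 2C_1P(B)/\lambda.$$

Now use (4) and sum over $i$. □

*Lemma 3:* Suppose that $f$ is not rectangular. If $P(\max_iR_n^i(x)>L)\le p_0/4$, then $V_n\ge\kappa e^{-CL}$, with constants independent of $n$ and $L$.

*Proof:* If $P(\max_i|u_n^i-x|>\delta/2)>p_0/4$, then $V_n\ge\kappa$ by (3). Otherwise, choose $z$ and points $\eta(i)\in f^{-1}(z)$ whose splice $\eta$ has $f(\eta)\ne z$. Let

$$A^i=\{R_n^i(z)\le L,\ |u_n^i-z|\le\delta/2\}.$$

Since $P(y=\eta(i))\ge p_0$, we have $P_{\eta(i)}(A)\ge1/2$ for every $i$. Lemma 1 yields $P_\eta(A)\ge\kappa e^{-CL}$. On $A\cap\{y=\eta\}$, every decision $u_n^i$ is at distance at least $\delta/2$ from $x$. The claim follows from (3). □

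In the remaining proofs we write $w_k=2^{k/2}V_{2^k}$. Since $V_t$ is nonincreasing,

$$\sum_{k=0}^Kw_k\le2\sum_{t=1}^{2^K}\frac{V_t}{\sqrt t}.\tag{5}$$

*Proof of Theorem 3:* Let $S_K=1+\sum_{k=0}^Kw_k$ and

$$\xi_k=2^{k/2}\max_i\sup_{t\ge2^k}|u_t^i-x|.$$

Splitting time into dyadic blocks gives $R_{2^K}^i(x)\le C+\sum_{k\le K}\xi_k^2$. By Lemma 2, $P(\xi_k>\lambda)\le Cw_k/\lambda$. Integrating this bound gives $E[\min(\xi_k,b)^2]\le Cw_kb$ for every $b>0$. Therefore

$$P\Big(\sum_{k\le K}\xi_k^2>b^2\Big)\le P\Big(\sum_{k\le K}\min(\xi_k,b)^2\ge b^2\Big)\le CS_K/b.$$

Take $b$ to be a sufficiently large constant multiple of $S_K$. Lemma 3 then applies with $L=CS_K^2$ and gives

$$V_{2^K}\ge\kappa e^{-CS_K^2}.\tag{6}$$

On the other hand, $V_{2^K}\le2^{-K/2}S_K$. Since $S_K\ge1$, these two inequalities force $K\le CS_K^2$. Together with (5), this proves the first assertion. The second follows because $\sum_{t=2}^n1/(t\sqrt{\log t})\sim2\sqrt{\log n}$. □

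We turn to monotone estimation problems on a strongly connected network. The time index $n$ is omitted when it is fixed, and $a^i$ stands for $a^i(y^i)$. Define

$$D=\max_{i,j}E(u^i-u^j)^2,\qquad\gamma^{ji}=E[(x-u^i)u^j|\mathcal F^i],\qquad\Gamma=\sum_{\text{links }(j,i)}E|\gamma^{ji}|.$$

Let $H_n$ be the sum, over $i$, of the conditional entropies of $x$ given $\mathcal F_n^i$. Fix a closed directed walk in the network that visits every agent.

Since $F$ is nondecreasing and $Y$ is finite,

$$(f(\eta)-f(\eta'))(s(\eta)-s(\eta'))\ge\kappa(f(\eta)-f(\eta'))^2,\qquad\forall\eta,\eta'.$$

Averaging over two independent draws from the posterior of agent $k$, we obtain

$$E[(x-u^k)s\,|\,\mathcal F^k]\ge\kappa\,\mathrm{Var}(x|\mathcal F^k).\tag{7}$$

Testing the error against an additive function in this way is a quantitative form of the multiplier argument in [16].

*Lemma 4:* We have $D_n\le C\Gamma_n$ and $\Gamma_n^2\le CV_n(H_n-H_{n+1})$.

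*Proof:* Since $E[(x-u^i)u^i]=0$,

$$2E\gamma^{ji}=E(x-u^i)^2-E(x-u^j)^2+E(u^i-u^j)^2.$$

When this is summed along the closed walk, the first two terms on the right cancel. The triangle inequality then gives $D\le C\Gamma$.

For the second bound, condition on $\mathcal F_n^i$. Let $\pi(z)$ be the conditional probability that $x=z$. When $\pi(z)>0$, let $\mu_z$ be the conditional law of the messages delivered to agent $i$ at time $n$, given also that $x=z$. Put $\mu=\sum_z\pi(z)\mu_z$.

Fix a link $(j,i)$, and let $e(\nu)$ be the mean of $m_n^{ji}$ under a law $\nu$. The second moment of $m_n^{ji}$ is bounded by a constant under each of the laws $\mu_z$ and $\mu$. For any two of these laws, the Cauchy–Schwarz inequality therefore gives

$$(e(\nu)-e(\nu'))^2\le Ch^2(\nu,\nu'),\qquad h^2(\nu,\nu')=\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2.\tag{8}$$

The noise $q_n$ has zero mean and is independent of $y$ and of the earlier noises. Hence

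$$\gamma^{ji}=\sum_z\pi(z)(z-u^i)(e(\mu_z)-e(\mu)).$$

Since $h^2$ is at most the Kullback–Leibler divergence, it follows that

$$(\gamma^{ji})^2\le C\,\mathrm{Var}(x|\mathcal F^i)\sum_z\pi(z)\,\mathrm{KL}(\mu_z\|\mu).$$

The expectation of the last sum is the decrease in agent $i$'s conditional entropy of $x$. Taking square roots and expectations, and applying the Cauchy–Schwarz inequality again, completes the proof. □

*Proof of Theorem 4:* For $0<\theta\le1/2$, the binary entropy of $p$ is at most $p\log(1/\theta)+2\theta$. Fano's inequality and (4) thus give

$$H_t\le C\,[V_t\log(1/\theta)+\theta],\qquad\forall t,\quad\forall\theta\in(0,1/2].\tag{9}$$

a) Since $E[(x-u^i)a^i]=0$, inequality (7) yields

$$\kappa E(x-u^k)^2\le\sum_iE[(u^i-u^k)a^i]\le C\sqrt D.$$

Hence $V^2\le CD$, and Lemma 4 gives $V_t^3\le C(H_t-H_{t+1})$. Sum this over $n\le t<2n$ and use (9) with $\theta=1/n$:

$$nV_{2n}^3\le C\,(V_n\log n+1/n).$$

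For $n=2^k$, $k\ge1$, this implies $w_{k+1}^3\le C(kw_k+1)$. The numbers $b_k=w_k/\sqrt k$ therefore satisfy $b_{k+1}^3\le C(b_k+1)$, and so they are bounded. Monotonicity of $V_n$ completes the proof of a).

b) Write $f^{-1}(z)=\prod_iY_z^i$. Let $[\underline a_z^i,\overline a_z^i]$ be the smallest interval containing $a^i(Y_z^i)$. Define $b^i(y^i,z)$ to be $a^i(y^i)$ minus its nearest point in this interval.

Because the level set is a product, $F(\sum_i\underline a_z^i)=F(\sum_i\overline a_z^i)=z$. If $x>z$, it follows that

$$\sum_ib^i(y^i,z)\ge s-\sum_i\overline a_z^i>0.$$

Similarly, the sum is negative if $x<z$. If $x=z$, every one of its terms vanishes. By finiteness, there is a $\kappa$ such that the sum is at least $\kappa(x-z)$ for $z\le x$ and at most $\kappa(x-z)$ for $z\ge x$.

Extend $b^i(y^i,\cdot)$ to $[\min Z,\max Z]$ by linear interpolation. Since $x$ is an interpolation node, both inequalities are preserved. With $\phi^i(v)=(x-v)b^i(y^i,v)$, we obtain

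$$\sum_i\phi^i(v)\ge\kappa(x-v)^2.$$

Moreover, $b^i(y^i,\cdot)$ is Lipschitz and vanishes at $x$, so

$$|\phi^i(v)-\phi^i(v')|\le C|v-v'|\,(|x-v|+|x-v'|).$$

Finally, $E\phi^i(u^i)=0$, because $b^i(y^i,u^i)$ is $\mathcal F^i$-measurable. Therefore

$$\kappa E(x-u^k)^2\le\sum_iE[\phi^i(u^k)-\phi^i(u^i)]\le C\sqrt{DV}.$$

Thus $V\le CD$, and Lemma 4 gives $V_t\le C(H_t-H_{t+1})$.

Fix $n$ and take $\theta=e^{-\sqrt n}$ in (9). For a constant $C_2\ge1$ and all $t$, we get $H_t-C_2\theta\le C_2\sqrt n\,(H_t-H_{t+1})$. Equivalently,

$$H_{t+1}-C_2\theta\le\Big(1-\frac1{C_2\sqrt n}\Big)(H_t-C_2\theta).$$

Iterating $n$ times gives $H_n\le Ce^{-\kappa\sqrt n}$. Since $V_n\le CH_n$, this proves b).

c) By a), $S_K\le CK^{3/2}$ for $K\ge1$. Apply (6) with $K=\lceil\log_2n\rceil$. □

*Proof of Theorem 5:* Here $x\in\{0,1\}$. Let $p^i=|x-u^i|$ and

$$r^i=\mathrm{Var}(x|\mathcal F^i)=u^i(1-u^i)=p^i(1-p^i).$$

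We have $p^i<1$ almost surely, $E[p^i|\mathcal F^i]=2r^i$, and $V=\sum_iEr^i$. Define

$$\Psi=\sum_iE(r^i)^{1/2},\qquad M=\sum_iE(r^i)^{3/2},\qquad Q=\sum_iE(r^i)^2,$$

and let $\Delta_n=\Psi_n-\Psi_{n+1}$.

In the notation of Lemma 4, put $g^{ji}=e(\mu_1)-e(\mu_0)$ if $r^i>0$, and $g^{ji}=0$ otherwise. Then $\gamma^{ji}=r^ig^{ji}$. Bayes' rule gives

$$E\big[(r_{n+1}^i)^{1/2}\,\big|\,\mathcal F_n^i\big]=(r_n^i)^{1/2}\Big(1-\tfrac12h^2(\mu_0,\mu_1)\Big),$$

where both sides vanish if $r_n^i=0$. By (8), for every link,

$$E\big[(r^i)^{1/2}(g^{ji})^2\big]\le C\Delta.\tag{10}$$

a) We repeat the closed walk argument with the squared error replaced by the loss

$$\Phi(p)=\int_0^p\sqrt{t/(1-t)}\,dt,$$

which belongs to the beta family of proper scoring rules [7]. Let $G(p)=p^{3/4}(1-p)^{1/4}$. We first show that, for $p,p'\in[0,1)$,

$$\Phi(p')-\Phi(p)-\Phi'(p)(p'-p)\ge\kappa\,(G(p')-G(p))^2.\tag{11}$$

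We have

$$\Phi''(t)=\tfrac12t^{-1/2}(1-t)^{-3/2}\ge\tfrac14\big[t^{-1/2}+(1-t)^{-3/2}\big].$$

Hence the left side of (11) is at least the corresponding expression for the function $\frac13t^{3/2}-(1-t)^{1/2}$. Its two parts are bounded by means of

$$b^{3/2}-a^{3/2}-\tfrac32\sqrt a\,(b-a)=(\sqrt b-\sqrt a)^2\big(\sqrt b+\tfrac12\sqrt a\big)\ge\tfrac29\,(b^{3/4}-a^{3/4})^2,$$

$$\sqrt a-\sqrt b+\frac{b-a}{2\sqrt a}=\frac{(\sqrt b-\sqrt a)^2}{2\sqrt a}\ge\tfrac12\,(b^{1/4}-a^{1/4})^2.$$

Use the first with $(a,b)=(p,p')$ and the second with $(a,b)=(1-p,1-p')$. Since both factors of $G$ lie in $[0,1]$, inequality (11) follows.

On $\{r^i>0\}$,

$$\Phi'(p^i)(p^j-p^i)=-(x-u^i)(u^j-u^i)/\sqrt{r^i},$$

and the left side vanishes almost surely on $\{r^i=0\}$. This variable is integrable because $E[p^i|\mathcal F^i]=2r^i$, and its expectation is $-E[\sqrt{r^i}\,g^{ji}]$.

Apply (11) with $(p,p')=(p^i,p^j)$, take expectations, and sum along the closed walk. The terms $E\Phi(p^i)$ cancel. Writing $G^i=G(p^i)$ and using (10), we obtain

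$$\max_{i,k}E(G^k-G^i)^2\le C\sum_{\text{links}}E\big[\sqrt{r^i}\,|g^{ji}|\big]\le C\sqrt{\Psi\Delta}.\tag{12}$$

Next, note that $(x-u^i)\sqrt{r^i}=(2x-1)(G^i)^2$. This variable is orthogonal to $a^i$, and $E(G^i)^2=2E(r^i)^{3/2}$. Multiplying (7) by $\sqrt{r^k}$ and taking expectations gives

$$\kappa E(r^k)^{3/2}\le\sum_iE\big[a^i(2x-1)\big((G^k)^2-(G^i)^2\big)\big]\le C\Big(M\max_iE(G^k-G^i)^2\Big)^{1/2}.$$

Together with (12), this yields $M^2\le C\Psi\Delta$. Jensen's inequality gives $\Psi\le CM^{1/3}$ and $V\le CM^{2/3}$. Hence $M^{5/3}\le C\Delta$, and so

$$\Psi_n^5\le C\Delta_n,\qquad V_n^{5/2}\le C\Delta_n.$$

As long as $\Psi_{n+1}>0$, the first inequality implies $\Psi_{n+1}^{-4}-\Psi_n^{-4}\ge4\Delta_n\Psi_n^{-5}\ge\kappa$. Thus $\Psi_n\le Cn^{-1/4}$. Summing the second inequality over $n\le t<2n$ gives $nV_{2n}^{5/2}\le Cn^{-1/4}$, which proves a).

b) Let $\phi(v)=(x-v)v(1-v)$. Then $E[a^i\phi(u^i)]=0$ and

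$$\phi'(u^i)=-r^i+(x-u^i)(1-2u^i).$$

For $i\ne k$, Taylor's formula gives

$$E[a^i\phi(u^k)]\le-E[a^ir^i(u^k-u^i)]+E[a^i(1-2u^i)\gamma^{ki}]+CD\le C\big(\sqrt{QD}+\Gamma+D\big).$$

Completeness of the network is used here, to ensure that $(k,i)$ is a link. By (7), $\sum_iE[a^i\phi(u^k)]\ge\kappa E(r^k)^2$. Since $D\le C\Gamma$, we conclude that $Q\le C\Gamma$.

By (10) and the Cauchy–Schwarz inequality, $\Gamma^2\le CM\Delta$. Also $M\le CQ^{3/4}$, and so $Q^{5/4}\le C\Delta$. Hölder's inequality and the bound $\Psi\le C\sqrt V$ now give

$$\sum_{t=2^k}^{2^{k+1}-1}Q_t\le C\,2^{k/5}\,\Psi_{2^k}^{4/5}\le Cw_k^{2/5}.\tag{13}$$

By a) and Lemma 2, there is a fixed time $t_0$ such that, with probability at least $1-p_0/8$, we have $p_t^i\le1/2$ for all $i$ and all $t\ge t_0$. On this event $p_t^i\le2r_t^i$ for $t\ge t_0$, so that

$$R_n^i(x)\le t_0+4\sum_{t\le n}(r_t^i)^2.$$

The function $f$ is not rectangular, since no single observation determines $x$. By (13) and Markov's inequality, Lemma 3 applies at $n=2^K$ with $L=C(1+\sum_{k\le K}w_k^{2/5})$. Combining its conclusion with a), we get

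$$\kappa\exp\Big(-C\sum_{k\le K}w_k^{2/5}\Big)\le V_{2^K}\le C\,2^{-K/2}.\tag{14}$$

It follows that $\sum_{k\le K}w_k^{2/5}\ge\kappa K$ for large $K$. By Jensen's inequality, $\sum_{k\le K}w_k\ge\kappa K$ as well, and (5) gives the first inequality of b). Since the $w_k$ are bounded by a), the left inequality of (14) and the monotonicity of $V_n$ give the second. The final assertion follows from a) and the first inequality of b). □
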